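# From strong group-strategyproofness to false-name-proofness in facility location on graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of agents must choose one vertex of a finite, connected, unweighted graph $G=(V,E)$, and each agent wants it close to her own vertex. Nehama, Todo and Yokoo asked which graphs admit a deterministic, anonymous, Pareto optimal mechanism that no coalition can manipulate by lying, abstaining or using false names. Here a manipulation hurts no member of the coalition and benefits at least one.

We show that abstention and false names have no effect on the answer. Such a mechanism exists if and only if, for a single number $n\ge\max\{7,2|V|\}$ of agents, there is an anonymous onto mechanism that no coalition can manipulate by lying. We also characterize these $n$-agent mechanisms on the profiles in which no vertex receives exactly one ballot. Up to indifference, each runs a manipulation-resistant mechanism and then holds quota votes along the edges of a forest.

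Without any symmetry assumption we obtain a dichotomy. Either $G$ admits an anonymous, Pareto optimal, manipulation-resistant mechanism, or every onto strongly group-strategyproof mechanism gives some agent Shapley–Shubik power at least $\varepsilon(G)>0$ in some two-location vote, however many agents there are.

## 1 Introduction

The theorem of Gibbard [6] and Satterthwaite [15] leaves a designer who wants sincere voting with one main resource, which is prior knowledge about the preferences. When preferences are single-peaked on a line, Moulin's generalized medians [9] treat all voters alike and withstand even coordinated lying. It is natural to ask which other geometries allow this.

Open online polls raise a question that looks much harder. The designer does not know who is voting, so a participant may stay away or vote many times. The median is useless there, as is any rule that relies on counting ballots. One would expect far fewer geometries to allow a good mechanism in this setting.

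We show that on unweighted graphs, for large electorates and the strong notion of coalitional manipulation, the two questions have the same answer.

### The facility location problem

The possible outcomes are the vertices of a graph. Every agent is located at a vertex and ranks the outcomes by their distance from her. A deterministic mechanism maps the reported vertices, or *ballots*, to an outcome. We consider the following properties.

**Anonymity:** Permuting the ballots does not change the outcome.

**Onto and Pareto optimality:** A mechanism is onto if every vertex is sometimes chosen. It is Pareto optimal if its outcome can never be improved for one agent without hurting another.

**Group-strategyproofness:** In a fixed electorate, no coalition can misreport so that no member loses and some member gains. This is often called *strong* group-strategyproofness, and it is the only version we use.

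**Manipulation-resistance:** The same holds when the coalition may submit any number of ballots, including none.

### Our contribution

Nehama, Todo and Yokoo [12] constructed anonymous, Pareto optimal, manipulation-resistant mechanisms for a family they call $ZV$-line graphs. They conjectured that few other graphs have one. We prove three results that hold for every finite connected unweighted graph.

- **Existence.** An anonymous, onto, group-strategyproof mechanism for one $n\ge\max\{7,2|V|\}$ can be converted into an anonymous, Pareto optimal, manipulation-resistant mechanism for all electorates.
- **Structure.** For such $n$ we describe all the anonymous, onto, group-strategyproof mechanisms, on profiles in which no vertex receives exactly one ballot. Ballots are counted only across the edges of a forest. The quotas on these edges can be changed at will, subject to a monotonicity condition, and extreme quotas give manipulation-resistance.
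- **Concentration of power.** The existence result survives when anonymity is replaced by the assumption that individual voting power can be made arbitrarily small.

Thus every impossibility theorem for anonymous, Pareto optimal, false-name-proof location on a graph also applies to coalitions in a large electorate with verified identities.

### Related work

Strategyproof location was characterized on continuous networks by Schummer and Vohra [16], on discrete lines by Dokow, Feldman, Meir and Nehama [4], and on discrete trees by Filimonov and Meir [5]. Dokow et al. also proved that onto strategyproof mechanisms on long discrete cycles are nearly dictatorial. These papers use a weaker incentive constraint than ours, and the discrete results concern particular graph families.

Todo, Iwasaki and Yokoo [17] characterized false-name-proof location on the continuous line and on trees. Bu [3] related false-name-proofness to population monotonicity. Besides [12], the closest work is by Todo, Okada and Yokoo [18], who proved impossibility results for cycles and grids. All of these take resistance to false names as a requirement, whereas we derive its feasibility from a fixed-electorate axiom.

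Several of our tools have precedents. With two alternatives, indifferent agents are known to push strongly group-strategyproof rules towards vetoes [1, 8]. Describing outcomes by the objections of coalitions follows the theory of effectivity functions [10]. Our condition on quotas is the familiar one for trees; see Nehring and Puppe [13]. The same authors connect anonymous rules with unanimity rules in binary aggregation, where issue-by-issue voting is assumed [14]. To remove anonymity we use a theorem of Kalai [7] and the random-partition argument of Brakensiek, Guruswami and Sandeep [2], applied to several games at once.

#### Approximate mechanism design

In the framework of Procaccia and Tennenholtz [11], Nehama et al. raise the question of how much welfare false-name-proofness costs. We show that on every graph other than a tree, anonymous group-strategyproofness already forces a worst-case ratio linear in $n$ for the total distance.

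## 2 Model

Let $G=(V,E)$ be finite, connected, undirected and unweighted, with $|V|\ge2$ and distance $d$. Write $I(u,v)$ for the set of vertices on shortest $u$–$v$ paths. An agent at $z$ *prefers* $a$ to $b$ if $d(z,a)<d(z,b)$, and *weakly prefers* it if $d(z,a)\le d(z,b)$.

A profile is a vector $\mathbf x\in V^n$, and its *support* is the set of its entries. Exponents denote repeated ballots, as in $(z^2,a^{n-2})$. Two locations are *equivalent at* $\mathbf x$ if every agent is indifferent between them. A location in the support is equivalent only to itself. A profile is **thick** if no location occurs in it exactly once.

### Manipulation-resistance

**Definition 1.** A mechanism $f:V^n\to V$ is *group-strategyproof* (GSP) if no coalition can, by changing its ballots, obtain an outcome that all its members weakly prefer and one of them prefers. An anonymous mechanism $F:\bigcup_{t\ge0}V^t\to V$ is *manipulation-resistant* if no coalition can do so by replacing its ballots with an arbitrary finite list of ballots.

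The second notion is that of [12]. A member of the coalition may keep her ballot. So it is a manipulation for an indifferent agent to change the outcome in favor of someone else.

Every GSP mechanism has the following property.

**(M)** If the outcome is $a$ and some agents change their ballots to $a$, the outcome remains $a$.

Otherwise these agents, if truly located at $a$, would gain by changing back.

### Efficiency

A location $c$ *dominates* $a$ for a nonempty set $S\subseteq V$ if all members of $S$ weakly prefer $c$ and one prefers it. Let $PO(S)$ be the set of undominated locations. An onto GSP mechanism is Pareto optimal, because the coalition of all agents can obtain any location. We need two facts.

**(P1)** $PO(\{u,v\})=I(u,v)$, and every other location is dominated by a member of $I(u,v)$.

**(P2)** If $c\in I(u,v)$ is a neighbor of $u$, then $PO(\{u,c,v\})\subseteq\{u\}\cup I(c,v)$.

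For both, compare a location $h\ne u$ with the vertex at distance $\min\{d(u,h),d(u,v)\}$ from $u$ on a shortest $u$–$v$ path, chosen through $c$ in (P2). All the agents concerned weakly prefer this vertex to $h$. If $h$ is undominated they are all indifferent, which puts $h$ in the stated interval. Members of $I(u,v)$ are undominated for $\{u,v\}$ by the triangle inequality.

### Power

Let $f$ be onto and GSP. For $c\neq a$, let $\Gamma(c,a)$ be the family of coalitions $T$ such that the outcome is $c$ when $T$ reports $c$ and everyone else reports $a$. By (M) this family is closed under supersets. It contains the set of all agents and does not contain $\emptyset$.

**Definition 2.** The *power* of an agent is her largest Shapley–Shubik index in the games $\Gamma(c,a)$.

In other words, let the agents switch from $a$ to $c$ in a uniformly random order. Her index is the probability that the outcome becomes $c$ at her switch. In an anonymous mechanism every agent has power $1/n$.

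## 3 Main Result

Our mechanisms are built from a forest, along which votes are held, and from sets $R(a)$. A ballot outside $R(a)$ vetoes $a$.

**Definition 3 (Veto system).** Let $\Phi\subseteq E$ be a forest on $V$, and let $a\in R(a)\subseteq V$ for every $a$. Call $a$ *admissible* for $S$ if $a\in PO(S)$ and $S\subseteq R(a)$. The pair $(\Phi,R)$ is a *veto system* if the following hold.

- **(V1)** For every $ab\in\Phi$ we have $R(a)=R(b)$, and no member of this set is equidistant from $a$ and $b$. If a member $z$ prefers $a$ and a member $z'$ prefers $b$, then
$$d(z,z')=d(z,a)+1+d(b,z').$$
- **(V2)** Every nonempty $S\subseteq V$ has an admissible location.
- **(V3)** Suppose $a$ is admissible for $S$, some member of $S$ prefers $b$ to $a$, and every member who prefers $a$ to $b$ lies in $R(b)$. Then $a$ and $b$ belong to the same tree of $\Phi$.

A location is admissible at a profile if it is admissible for its support. *Quotas for $n$ agents* are positive integers $q(a,b),q(b,a)$ for the edges $ab\in\Phi$ such that
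$$q(a,b)+q(b,a)=n+1,\qquad q(u,v)+q(w,v)\ge n+1\quad(uv,vw\in\Phi,\ u\ne w).\tag{1}$$
The number $q(b,a)$ is the number of agents needed to move the facility from $a$ to $b$.

**Definition 4 (The mechanisms of a veto system).**

- Given quotas, an admissible location $a$ is *final* if each $\Phi$-neighbor $b$ is preferred to $a$ by fewer than $q(b,a)$ agents. A *quota mechanism* always returns a final location.
- Given a root for each tree of $\Phi$ and an order on $V$, the *rooted mechanism* returns the first admissible location that is a root or whose parent no agent prefers to it. On the empty profile it returns any location.

Lemma 10 shows that these are well defined. A final location is reached by starting at any admissible location and crossing edges of $\Phi$ for as long as some quota is met. We call this the *walk*.

For example, on a tree take $\Phi=E$ and $R(a)=V$. Majority quotas give the median, and the rooted mechanism returns the lowest common ancestor of the ballots. On a triangle $\{e,a,b\}$ take $\Phi=\{ab\}$, $R(e)=V$ and $R(a)=R(b)=\{a,b\}$. Then $e$ is chosen if anyone reports it, and otherwise there is a vote between $a$ and $b$.

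Put $n_0=\max\{7,2|V|\}$.

**Theorem 5 (Main result).** *For every finite connected unweighted graph $G$, the following are equivalent.*

1. *$G$ admits an anonymous, Pareto optimal, manipulation-resistant mechanism.*
2. *For every $n$, $G$ admits an anonymous onto GSP mechanism for $n$ agents.*
3. *For some $n\ge n_0$, $G$ admits an anonymous onto GSP mechanism for $n$ agents.*
4. *For every $\varepsilon>0$, $G$ admits an onto GSP mechanism, for some number of agents, in which every agent has power at most $\varepsilon$.*

**Theorem 6 (Structure).**

*(a) The rooted mechanisms of a veto system are anonymous, Pareto optimal and manipulation-resistant. For every $n$ and all quotas satisfying (1), its quota mechanisms are onto and GSP, and the final locations at any profile are equivalent.*

*(b) Conversely, let $f$ be an anonymous onto GSP mechanism for $n\ge n_0$ agents. There are a veto system and quotas such that $f$ returns a final location at every thick profile.*

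So at thick profiles $f$ is equivalent to a manipulation-resistant mechanism followed by the walk. Three examples show the limits of these statements.

- *Coalitions are needed.* The $3\times3$ grid fails condition 1 of Theorem 5 [18]. Yet the coordinatewise lower median is anonymous and strategyproof for every $n$. It is also Pareto optimal, since it minimizes total distance.
- *Some lower bound on $n$ is needed.* For $n=3$ that median is GSP. It lies on a shortest path between any two agents, so no coalition of two or more can gain.
- *Thickness is needed in Theorem 6(b).* Take the clique on $\{e,a,b,z\}$ without the edge $bz$. Respect unanimity, return $e$ if $e$ is reported or the support is $\{b,z\}$, return $b$ at $(a,b^{n-1})$, and return $a$ otherwise. A check of these four cases shows that this is GSP. A quota mechanism with the same outcomes on profiles containing $a$ has $ab\in\Phi$, $q(b,a)=n-1$ and $z\in R(a)$. It therefore returns $b$, not $e$, at $(z,b^{n-1})$.

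### 3.1 Implications: Impossibility, status quo and welfare

Todo, Okada and Yokoo [18, Theorems 4 and 5] proved that cycles of length at least six, and $\ell\times m$ grids with $\ell,m\ge3$, have no anonymous Pareto optimal mechanism that resists misreports and false names even by single agents. Theorem 5 gives the following.

**Corollary 7.** *On each of these graphs there is no anonymous onto GSP mechanism for $n\ge2|V|$ agents. Moreover, there is $\varepsilon(G)>0$ such that every onto GSP mechanism, for any number of agents, has an agent of power greater than $\varepsilon(G)$.*

On a graph without bridges, counting ballots can move the facility by at most one step.

**Corollary 8.** *Let $G$ have no bridge, and let $f$ be anonymous, onto and GSP for $n\ge n_0$ agents. There are a location $r$ and an anonymous, Pareto optimal, manipulation-resistant $F$ such that, at every thick profile $\mathbf x$:*

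- *$f(\mathbf x)$ is equivalent to $F(\mathbf x)$ or to a neighbor of $F(\mathbf x)$;*
- *$f(\mathbf x)$ is equivalent to $r$ whenever $r$ is Pareto optimal.*

*Proof.* Use the veto system constructed in Section 4. Suppose $u,v,w,z$ is a path in $\Phi$. Since $uv$ is not a bridge, Lemma 17 shows that some member of $R(u)$ who prefers $u$ to $v$ has a neighbor outside $R(u)$. By Lemma 10(a), this member prefers $w$ to $z$ and is at distance at least two from $w$. This contradicts Lemma 18(a) for the edge $wz$.

So every tree of $\Phi$ is a star. Root the stars at their centers and let $F$ be the rooted mechanism. The walk from $F(\mathbf x)$ then has at most one step.

Let $r$ be admissible for $V$, so that $R(r)=V$. By Lemma 17 an edge of $\Phi$ at $r$ would be a bridge. Hence $r$ is final whenever it is Pareto optimal. ∎

**Corollary 9.** *If $G$ is not a tree and $n\ge7$, every anonymous onto GSP mechanism has approximation ratio at least $(n-2)/2$ for the total distance. Every Pareto optimal mechanism has ratio at most $2n-1$.*

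*Proof.* The voting edges of Section 4.3 form a forest by Lemma 17. So some edge $ab$ has outcome $a$ at $(a^2,b^{n-2})$, which gives the lower bound.

For the upper bound, let $o$ be optimal and $a$ Pareto optimal. Some agent weakly prefers $a$ to $o$, so $d(a,o)\le2\,\mathrm{OPT}$. Each of the other $n-1$ agents loses at most $d(a,o)$. ∎

## 4 Proof of Main Result (Theorems 5 and 6)

We first prove Theorem 6(a). For the converse we show that a GSP mechanism is determined, up to equivalence, by its two-location votes. We then identify the edges on which these votes are nontrivial and show that they define a veto system. The last subsection removes anonymity.

### 4.1 From a veto system to mechanisms

**Lemma 10.** *Assume (V1).*

*(a) If $v_0,\dots,v_t$ is a path in $\Phi$ and $z\in R(v_0)$ prefers $v_0$ to $v_1$, then $d(z,v_i)=d(z,v_0)+i$ for all $i$.*

*(b) If $a$ is admissible for $S$ and some member of $S$ prefers a $\Phi$-neighbor $b$ to $a$, then $b$ is admissible for $S$.*

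*Proof.* (a) The vertex $v_2\in R(v_1)$ is not equidistant from $v_0$ and $v_1$, so it prefers $v_1$. Then (V1) gives $d(z,v_2)=d(z,v_0)+2$. In particular $z$ prefers $v_1$ to $v_2$, and we continue by induction.

(b) We have $S\subseteq R(b)$. Since $a\in PO(S)$, the set $S$ meets both sides of $ab$. Suppose $c$ dominates $b$. Take a member who prefers $c$ to $b$ and a member on the opposite side of $ab$. By (V1), $b$ lies on a shortest path between them, contradicting (P1). ∎

By (1) the walk never returns along the edge it has just crossed, so it ends at a final location. Similarly, moving to the parent while someone prefers it shows that the rooted mechanism is well defined.

*Proof of Theorem 6(a).* Pareto optimality, ontoness and the anonymity of the rooted mechanism are immediate. Suppose a coalition profitably changes the outcome from $a$ to $b$. Some agents prefer $a$ to $b$, by Pareto optimality. All such agents keep their ballots, so they lie in $R(b)$. By (V3) there is a path $a=v_0,\dots,v_t=b$ in $\Phi$.

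Let $A$ be the set of agents who prefer $a$ to $v_1$. By Lemma 10(a) they prefer both $a$ and $v_{t-1}$ to $b$. In particular they keep their ballots. The set $A$ is nonempty because $v_1$ does not dominate $a$.

For a quota mechanism, finality of $a$ gives $|A|\ge q(v_0,v_1)$. Condition (1) gives $q(v_0,v_1)\ge\dots\ge q(v_{t-1},v_t)$. So $b$ is not final after the deviation, a contradiction. The same argument with unchanged ballots shows that no agent prefers one final location to another.

For a rooted mechanism, either $v_1$ is the parent of $a$ or $v_{t-1}$ is the parent of $b$. In the first case $A$ contains every agent, so nobody gains. In the second case the ballots of $A$ prevent $b$ from being chosen. ∎

### 4.2 Two-location votes determine the mechanism

Let $f$ be onto and GSP, not necessarily anonymous. A location $c$ *objects* to $a$ at a profile if someone prefers $c$ to $a$ and the set of agents who weakly prefer $c$ to $a$ belongs to $\Gamma(c,a)$. A location is *stable* if nothing objects to it. A stable location $a$ is Pareto optimal, and it remains stable when agents move to $a$.

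**Lemma 11.** *The outcome $f(\mathbf x)$ is stable, and every stable location is equivalent to it. Any mechanism that always selects a stable location is onto and GSP.*

*Proof.* Suppose $c$ objects to $a=f(\mathbf x)$, with weak supporters $T$. Move all other agents to $a$. The outcome is still $a$, and $T$ gains by reporting $c$. So $f(\mathbf x)$ is stable.

Now let $a$ be stable and not equivalent to the outcome. Since $a$ is Pareto optimal, someone prefers it to the outcome. Move to $a$ every agent who weakly prefers $a$ to the outcome. By GSP the new outcome is not $a$. Since $a$ is now in the support, it is again stable and not equivalent to the outcome.

Repeat this until every agent not at $a$ prefers the current outcome $c\ne a$. These agents form a nonempty set, which belongs to $\Gamma(c,a)$ by (M). Thus $c$ objects to $a$, a contradiction.

Finally, let $g$ select stable locations. It is Pareto optimal and hence onto. Suppose a coalition manipulates $g$ at $\mathbf x$ and obtains $b$. Then $b$ is still stable when the whole coalition reports $b$, so $f$ returns $b$ there. As $f(\mathbf x)$ is equivalent to $g(\mathbf x)$, the coalition also manipulates $f$. ∎

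### 4.3 The edges on which votes are held

In Sections 4.3 and 4.4, $f$ is anonymous, onto and GSP, and $n\ge7$. For all $c\ne a$, let $q(c,a)$ be the least size of a coalition in $\Gamma(c,a)$. Then $q(c,a)+q(a,c)\ge n+1$, with equality for neighbors by (P1). Define
$$U(a)=\{z:f(z,a^{n-1})=a\},\qquad R(a)=\{z:f(z^2,a^{n-2})=a\}.$$
For $z\ne a$, membership means $q(a,z)\le n-1$ and $q(a,z)\le n-2$, respectively. By (M), if the outcome is $a$ then every ballot lies in $U(a)$.

Call $u$ and $v$ *linked* if $u\in U(v)$ and $v\in U(u)$. An edge is *contested* if its ends are linked, that is, if both its quotas are at least $2$. It is a *voting edge* if both are at least $3$. Let $\Phi$ be the set of voting edges. We show that $(\Phi,R)$ satisfies (V1) and that $q$ satisfies (1).

**Lemma 12.** *If $c\in I(a,z)\setminus\{a\}$, then $q(a,c)\le q(a,z)$. Hence if $U(a)$ or $R(a)$ contains $z$, it contains $I(a,z)$.*

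*Proof.* We may assume $k=q(a,z)<n$. Let $g=f(a^k,c^{n-k})$. The agents at $c$ can obtain $a$, so $d(c,g)\le d(c,a)$. If this is strict, then $d(z,g)<d(z,a)$, and the agents at $z$ manipulate $(a^k,z^{n-k})$. So the agents at $c$ are indifferent between $g$ and $a$. Unless $g=a$, they can help the agents at $a$. ∎

**Lemma 13.** *Let $ab$ be contested and $z\in U(a)\cup U(b)$.*

*(a) $f(z,a^i,b^j)\in\{a,b\}$ whenever $i,j\ge1$ and $i+j=n-1$.*

*(b) $z$ is not equidistant from $a$ and $b$. If it prefers $a$, then $z\in U(a)$.*

*(c) If $q(b,a)\ge3$, then $U(b)\subseteq U(a)$.*

*Proof.* (a) The last $n-1$ agents can obtain $a$ or $b$. For these agents, either one dominates every location outside $\{a,b\}$.

(b) Put $k=q(a,b)-1$ and $l=q(b,a)-1$, so that $k+l=n-1$. If $z$ weakly prefers $a$, then $a$ objects to $b$ at $(z,a^k,b^l)$. The outcome is then $a$, so $z\in U(a)$. By symmetry, an equidistant $z$ would make the outcome both $a$ and $b$.

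(c) Here $l\ge2$. At $(z,a^{k+1},b^{l-1})$ the location $a$ objects to $b$, so the outcome is $a$. ∎

**Lemma 14.** *If $x$ and $y$ are linked, then so are any two vertices on a shortest $x$–$y$ path.*

*Proof.* We use induction on $d(x,y)$ and may assume $d(x,y)\ge2$. By symmetry it suffices to show that $x$ is linked to each neighbor $y'$ of $y$ in $I(x,y)$. Lemma 12 gives $y'\in U(x)$, so we need $x\in U(y')$.

If $d(x,y)=2$, consider $(x,y,y'^{\,n-2})$. The agents at $y'$ can obtain either $x$ or $y$. If the outcome were not $y'$, they could help the agent at $x$ or the agent at $y$ at no loss. So the outcome is $y'$, and $x\in U(y')$.

If $d(x,y)\ge3$, let $g=f(x,y'^{\,n-1})\in I(x,y')$ and suppose $g\ne y'$. The agents at $y'$ can obtain $y$, so $g$ is a neighbor of $y'$ and $d(g,y)=2$. By (M) and Lemma 12, $x$ and $g$ are linked. By induction a shortest path from $x$ to $g$ consists of contested edges.

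Each step of this path approaches $y$, and $y\in U(x)$. So Lemma 13(b) gives $y\in U(g)$. Also $g\in U(y)$ by Lemma 12. The case of distance two now gives $f(g,y'^{\,n-1})=y'$. But (M) gives $f(g,y'^{\,n-1})=g$, a contradiction. ∎

**Lemma 15.**

*(a) Linked vertices $u,w$ at distance two have exactly one common neighbor.*

*(b) If $uv$ and $vw$ are distinct contested edges, then $q(u,v)+q(w,v)\ge n+1$.*

*Proof.* (a) Let $\alpha=q(u,w)$ and $\beta=q(w,u)$. Both lie in $[2,n-1]$. We first find a common neighbor $m$ with
$$q(u,m)+q(w,m)\ge n+1,\tag{2}$$
together with $i,j\ge1$ summing to $n-2$, such that $u$ and $w$ are both unstable at $(u^i,w^j,m,v)$ for every common neighbor $v$.

*Suppose $\alpha+\beta=n+1$.* Take any common neighbor $m$. At $(u^{\alpha-1},w^{\beta-1},m)$ the last agent can obtain either $u$ or $w$. As in Lemma 14, the outcome is $m$. Its stability gives $q(u,m)\ge\alpha$ and $q(w,m)\ge\beta$. Choose positive $i\le\alpha-1$ and $j\le\beta-1$ with sum $n-2$. Then $u$ and $w$ object to each other at $(u^i,w^j,m,v)$.

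*Suppose $\alpha+\beta>n+1$.* For $s=\alpha-1$, the outcome $m=f(u^s,w^{n-s})$ is neither $u$ nor $w$, so it is a common neighbor. As $u$ and $w$ are linked, $2\le s\le n-2$. By (M), $q(m,u)\le n-s$ and $q(m,w)\le s$, which gives (2). With $i=s-1$ and $j=n-s-1$, the location $m$ objects to both $u$ and $w$.

Now let $v\ne m$ be another common neighbor. All four edges are contested by Lemma 14. We claim that $v$ and $m$ are linked. By (2) and Lemma 13(c), $U(m)$ contains $U(u)$ or $U(w)$, and hence contains $v$. Likewise $m\in U(v)$, unless $q(u,v)=q(w,v)=2$.

In that exceptional case, use (P2). At $(u^2,w^2,v^{n-4})$ the outcome is $u$ or $w$, say $u$. At $(u,w^2,v^{n-3})$ both $u$ and $v$ are unstable, so the outcome is $w$. There an agent at $v$ can help the agent at $u$ by reporting $u$. This is impossible, and the claim follows.

The outcome at $(u^i,w^j,m,v)$ is neither $u$ nor $w$, and it differs from one of $m,v$. If it differs from $m$, then all agents but the one at $v$ weakly prefer $m$, one of them prefers it, and they can obtain it. The other case is symmetric. This contradiction proves (a).

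(b) If either quota is $n-1$, the inequality is clear. Otherwise Lemma 13(c) gives $U(v)\subseteq U(u)\cap U(w)$, so $u$ and $w$ are linked. They are not adjacent, by Lemma 13(b). By (a), $v$ is the vertex $m$ in (2). ∎

Let $a\ne h$ be linked, and let $a=v_0,\dots,v_t=h$ be a shortest path. By Lemmas 12, 14 and 15(b), its edges are contested and
$$q(v_1,v_0)\le q(v_2,v_1)\le\dots\le q(v_t,v_{t-1})\le q(h,a).\tag{3}$$

**Lemma 16.** *Let $z\in U(a)$, $k\le n-2$ and $f(z^k,a^{n-k})\ne a$. For every neighbor $c$ of $a$ in $I(a,z)$, the edge $ac$ is contested and $q(c,a)\le k+1$. For at least one such neighbor, $q(c,a)\le k$.*

*Proof.* Let $h=f(z^k,c,a^{n-k-1})$. Then $h\ne a$, since otherwise an agent at $a$ would gain at $(z^k,a^{n-k})$ by reporting $c$. By (P2), $h\in I(c,z)\subseteq U(a)$. By (M), $q(h,a)\le k+1\le n-1$. So $a$ and $h$ are linked, and (3) applies to a path through $c$.

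For the last assertion, apply (3) in the same way to $h=f(z^k,a^{n-k})\in I(a,z)$. ∎

For every voting edge $ab$,
$$U(a)=U(b)=R(a)=R(b).\tag{4}$$
The first equality is Lemma 13(c). If $z\in U(a)\setminus R(a)$, Lemma 16 gives a contested edge $ac$ with $q(c,a)\le2$. Then $c\ne b$, and Lemma 15(b) forces $q(b,a)\ge n-1$, which is false.

We call the set in (4) the *region* $X$ of the edge. It splits into the *sides* $X_a$ and $X_b$, whose members prefer $a$ and $b$ respectively. If $z\in X_a$, then $I(a,z)\subseteq X_a$.

**Lemma 17.** *A voting edge $ab$ with region $X$ lies on no cycle of the induced graph $G[X]$. Consequently $\Phi$ is a forest, and $ab$ is the only edge between $X_a$ and $X_b$.*

*Proof.* Fix $X$. Call a cycle of $G[X]$ *bad* if it contains a voting edge with region $X$. Let $C$ be a shortest bad cycle, and let $ab$ be such an edge on it.

*Step 1: every edge of $C$ is a voting edge with nearly equal quotas.* Follow $C$ from $a$ away from $b$, and let $a'b'$ be the first step from $X_a$ to $X_b$. Then $d(a',a)+1=d(a',b)\le1+d(b',b)$, and symmetrically. So $d(a,a')=d(b,b')=t$ for some $t\ge1$. Shortest paths from $a$ to $a'$ and from $b$ to $b'$ give a bad cycle of length $2t+2$. By minimality, the corresponding arcs of $C$ are shortest paths.

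Let $c\ne a$ be the other neighbor of $b$ on $C$, so that $c\in I(b,a')$. Put $k=q(a,b)\le n-2$. At $(a'^{\,k},b^{n-k})$ the location $a$ objects to $b$. By Lemmas 16 and 15(b), $bc$ is contested and
$$n+1-k\le q(c,b)\le k+1.$$
Hence $q(a,b)\ge n/2$, and by symmetry $q(b,a)\ge n/2$. Both are therefore at most $\lfloor n/2\rfloor+1$. As $n\ge7$, we get $3\le q(c,b)\le\lfloor n/2\rfloor+2\le n-2$. So $bc$ is a voting edge, again with region $X$.

Continuing around the cycle, every edge of every shortest bad cycle is a voting edge with region $X$ and with both quotas at most $\lfloor n/2\rfloor+1$. The vertices of $C$ are thus pairwise linked. Lemma 15(a) excludes $t=1$, so $C$ has length $2h$ with $h\ge3$.

*Step 2: majorities decide between vertices of $C$.* Let $u,v\in C$, let $Q$ be a shorter arc between them, and let $P$ be a shortest $u$–$v$ path in $G$. Then $P$ lies in $U(u)=X$. If $P\ne Q$, then $P\cup Q$ contains a bad cycle. This forces both paths to have length $h$ and $P\cup Q$ to be a shortest bad cycle.

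So an arc of length less than $h$ is the unique shortest path between its ends. Moreover, in all cases the quotas along $P$ are at most $\lfloor n/2\rfloor+1$. It follows that $f(u^{n-j},v^j)=u$ for $j<n/2$. Indeed, any other vertex of $I(u,v)$ meets an objection from a neighbor closer to $u$.

*Step 3: the contradiction.* Choose three vertices that cut $C$ into arcs of length less than $h$. Distribute the agents among them, with at least one and fewer than $n/2$ on each. The three arcs have no common vertex, so the outcome misses one of them. By (P1), some vertex of that arc dominates the outcome for the two groups at its ends. By Step 2 they can obtain this vertex, contradicting GSP.

Finally, a cycle of voting edges would lie in their common region, and a second edge between $X_a$ and $X_b$ would close a cycle in $G[X]$. ∎

Paths that leave the region could still provide shortcuts between its sides. The next lemma excludes this.

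**Lemma 18.** *Let $ab$ be a voting edge with region $X$.*

*(a) If $z\in X_b\setminus\{b\}$ has a neighbor $y\notin X$, then $d(z,b)=1$, $d(y,b)=2$ and $q(y,b)\le2$.*

*(b) If $z\in X_a$ and $z'\in X_b$, then $d(z,z')=d(z,a)+1+d(b,z')$.*

*(c) If $z\in X_b$ prefers a location $c$ to $a$, then either $c\in X_b$, or $d(c,b)=2$ and $q(c,b)\le2$.*

*Proof.* (a) Let $t=d(z,b)$. By Lemma 13(a) and stability, $f(z,b,a^{n-2})=a$. The outcome $h=f(y,b,a^{n-2})$ is neither $a$ nor $b$, since $y\notin X$. The agent at $z$ can obtain $h$, so $d(z,h)\ge t+1$ and $d(y,h)\ge t$. As $b$ does not dominate $h$ for $\{y,b,a\}$, we have $d(y,b)>d(y,h)$. Hence $d(y,b)=t+1$.

By (P2), $g=f(y,z,b^{n-2})$ lies in $\{y\}\cup I(z,b)$. It is not $b$, since $y\notin X$. Also $f(z^2,b^{n-2})=b$, so $d(z,g)\ge t$. Therefore $g=y$ and $t=1$, and (M) gives $q(y,b)\le2$.

(b) Take a counterexample with $d(z,z')$ minimal. Then $z\ne a$ and $z'\ne b$, and the two are not adjacent by Lemma 17. By minimality, the interior of a shortest $z$–$z'$ path avoids $X$. Part (a) gives $d(z,a)=d(z',b)=1$, so $d(z,z')=2$. The middle vertex $y$ has $q(y,b)\le2$, and $z$ prefers $y$ to $b$. So $y$ objects to $b$ at $(z^2,b^{n-2})$, contradicting $z\in R(b)$.

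(c) We have $d(z,c)\le d(z,b)$, so by (b) a shortest $z$–$c$ path avoids $X_a$. Suppose $c\notin X$. Let $y$ be the first vertex of the path outside $X$, and let $z_0\in X_b$ precede it. Then
$$d(z,z_0)+1+d(y,c)=d(z,c)\le d(z,b)\le d(z,z_0)+d(z_0,b).$$
So $d(z_0,b)\ge1+d(y,c)$. By (a), $d(z_0,b)=1$ and $c=y$, and the conclusion follows. ∎

We have now established (V1) and (1).

### 4.4 The veto system of a mechanism

**Lemma 19.** *At a thick profile, a location is stable if and only if it is final for $(\Phi,R)$ and $q$.*

*Proof.* Let $a$ be stable. It is Pareto optimal, and no $\Phi$-neighbor meets its quota. For $z$ in the support, move to $a$ everyone except two agents at $z$. Then $a$ is stable and in the support, so it is the outcome. Thus $z\in R(a)$, and $a$ is final.

Conversely, let $a$ be final. Suppose $c$ objects to it with $k$ weak supporters, one of whom is at $z$ and prefers $c$. Pareto optimality gives $k<n$, and thickness then gives $k\le n-2$.

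The location $c$ also objects to $a$ at $(z^k,a^{n-k})$. Lemma 16 gives a neighbor $b\in I(a,z)$ of $a$ with $q(b,a)\le k$. Since $z\in R(a)$, we have $q(b,a)\ge3$, so $ab\in\Phi$. No weak supporter $z'$ of $c$ is on the side of $a$, for then $c$ would dominate $a\in I(z,z')$ for $\{z,z'\}$. So all $k$ supporters prefer $b$ to $a$, contradicting finality. ∎

**Lemma 20.**

*(a) Let $ab\in\Phi$, $x\in X_a$ and $y\in X_b$. If $y$ prefers $c$ to $a$ and $x\in R(c)$, then $a$ and $c$ are in the same tree.*

*(b) If some $y\in R(a)$ prefers $c$ to $a$, and $a\in R(c)$, then $a$ and $c$ are in the same tree.*

*Proof.* (a) Apply Lemma 18(c). If $c\in X_b$, then $a\in I(x,c)\subseteq R(c)$ and $c\in R(a)$. So $q(a,c)$ and $q(c,a)$ are at most $n-2$. By (3), applied in both directions, a shortest $a$–$c$ path consists of voting edges.

It remains to exclude the case $d(c,b)=2$ and $q(c,b)\le2$. Here $c$ is the outcome at $(c^2,b^{n-2})$, and so it is final there. Thus $b\in R(c)$, and $b$ prefers no $\Phi$-neighbor of $c$ to $c$. Also $d(x,b)\le d(x,c)$, since $c$ does not object to the outcome $b$ at $(x^2,b^{n-2})$.

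If $x$ preferred a $\Phi$-neighbor of $c$ to $c$, (V1) would give $d(x,b)=d(x,c)+2$. So it prefers none, and Lemmas 19 and 11 give $f(x^{n-2},c^2)=c$.

Now consider $(x^{n-2},y^2)$, where $a\in I(x,y)$ is admissible. All quotas on $\Phi$ are at least $3$, so every step of the walk from $a$ approaches $x$. Hence $x$ weakly prefers the outcome to $a$. As $a\in I(x,y)$, the agents at $y$ weakly prefer $a$ to the outcome. They therefore gain by reporting $c$, a contradiction.

(b) As $q(c,a)\le n-2$, the location $c$ objects to $a$ at $(y^{n-2},a^2)$. There $a$ is admissible, so by Lemma 19, $y$ prefers some $\Phi$-neighbor $b$ to $a$. Apply (a) with $x=a$. ∎

*Proof of Theorem 6(b).* Let $n\ge n_0$. By Lemmas 11 and 19, $f$ returns a final location at every thick profile. Every nonempty set is the support of a thick profile, so (V2) holds.

Let $S,a,b$ satisfy the hypotheses of (V3), and let $y\in S$ prefer $b$ to $a$. Observe that
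$$\text{there is no }x\in R(b)\text{ for which }a\text{ is final at }(x^2,y^{n-2}).\tag{5}$$
Otherwise the outcome there would be equivalent to $a$, and the agents at $y$ would gain by reporting $b$.

*Case 1: some member of $S$ prefers a $\Phi$-neighbor $a'$ to $a$.* If possible, choose $a'$ so that $y$ prefers it to $a$. Since $a\in PO(S)$, there is $x\in S$ on the side of $aa'$ opposite to $y$. Then $a\in I(x,y)$, so $x$ prefers $a$ to $b$, and hence $x\in R(b)$.

If $y$ prefers $a'$ to $a$, Lemma 20(a) puts $a$ and $b$ in the same tree. Otherwise $y$ prefers no $\Phi$-neighbor to $a$. Then $a$ is final at $(x^2,y^{n-2})$, contradicting (5).

*Case 2: no member of $S$ prefers a $\Phi$-neighbor to $a$.* We show that this is impossible. Let $\mathbf p$ have two ballots on each member of $S\setminus\{b\}$ and all other ballots on $b$. This profile is thick. Put $e=f(\mathbf p)$.

For $w\in S$, consider the profile with two ballots on each member of $S$ and all remaining ballots on $w$. There $a$ is final, and the agents at $w$ can change the profile to $\mathbf p$. Hence *every member of $S$ weakly prefers $a$ to $e$.*

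In particular $y$ prefers $b$ to $e$. As $e$ is Pareto optimal at $\mathbf p$, some $w\in S$ prefers $e$ to $b$. This $w$ also prefers $a$ to $b$, so $w\in R(b)$. Moreover $S\cup\{b\}\subseteq R(e)$. By Lemma 20(b), $b$ and $e$ are in the same tree, and so $S\subseteq R(b)$.

Let $e'$ follow $e$ on the tree path to $b$. By Lemma 10(a), both $y$ and $b$ prefer $e'$ to $e$. Since $e'$ does not dominate $e$ at $\mathbf p$, some $x\in S$ prefers $e$ to $e'$. Then $e\in I(x,y)$. Both $x$ and $y$ weakly prefer $a$ to $e$, so $a\in I(x,y)$ as well. Thus $a$ is final at $(x^2,y^{n-2})$ and $x\in R(b)$, contradicting (5). ∎

### 4.5 Removing anonymity

Let $\Gamma$ be a nonconstant family of coalitions that is closed under supersets. Let $\mu_p(\Gamma)$ be the probability that a coalition belongs to $\Gamma$ when each agent joins it independently with probability $p$. Define $p_c$ by $\mu_{p_c}(\Gamma)=1/2$. We use the following result, in the form stated in [2, Theorem 3.3].

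**Kalai's theorem [7].** *For all $\alpha,\gamma>0$ and $0<\eta<1/2$ there is $\delta>0$ with the following property. If all Shapley–Shubik indices of $\Gamma$ are at most $\delta$ and $\alpha\le p_c\le1-\alpha$, then the interval $\{p:\eta<\mu_p(\Gamma)<1-\eta\}$ has length at most $\gamma$.*

*Proof of Theorem 5.* Restricting to $n$ ballots gives $1\Rightarrow2$. Condition 2 implies 3, and it implies 4 because anonymous mechanisms give each agent power $1/n$. Theorem 6 gives $3\Rightarrow1$. We prove $4\Rightarrow3$.

Let $m=|V|$. Fix $m^2$ distinct primes, all at least $n_0$, and let $M$ be the largest. Consider the fractions $j/N$, where $N$ is one of these primes and $0<j<N$. They lie in $[1/M,1-1/M]$ and are at least $1/M^2$ apart. Set
$$\eta=\frac1{m^22^{M+1}},\qquad k=\lceil\log_2(1/\eta)\rceil,\qquad\alpha=\frac1{kM},\qquad\gamma=\frac1{2M^2}.$$
Take $\delta$ from Kalai's theorem, and an onto GSP mechanism $f$ in which all powers are at most $\delta$.

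Call a fraction $p$ *undecided* for a game $\Gamma=\Gamma(c,a)$ if $\eta<\mu_p(\Gamma)<1-\eta$. Each game has at most one undecided fraction:

- If $\alpha\le p_c\le1-\alpha$, this follows from Kalai's theorem.
- If $p_c<\alpha$, take the union of $k$ independent random coalitions of density $\alpha$. It has density at most $1/M$ and lies in $\Gamma$ with probability at least $1-2^{-k}\ge1-\eta$. So no fraction is undecided.
- If $p_c>1-\alpha$, use intersections in the same way.

There are fewer than $m^2$ games. So for one of our primes $N$, no fraction $j/N$ is undecided for any game.

Assign the agents independently and uniformly to $N$ blocks. The union of $j$ specified blocks is a random coalition of density $j/N$. Except with probability at most $\eta$, its membership in a given game takes a value that depends only on $j$. A union bound over the games and the $2^N$ sets of blocks gives a partition for which membership always depends only on $j$. No block is empty, since otherwise the games would be constant on unions of blocks.

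Let each block act as a single agent. This gives an onto GSP mechanism for $N$ agents whose games are invariant under permutations of the agents. Its set of stable locations is then also invariant. Selecting the first stable location in a fixed order gives an anonymous mechanism, which is onto and GSP by Lemma 11. As $N\ge n_0$, condition 3 holds. ∎

## 5 Summary & Future Work

Among finite connected unweighted graphs, those that allow anonymous, Pareto optimal, manipulation-resistant location are exactly those that allow anonymous, onto, strongly group-strategyproof location for large electorates. On thick profiles, all that a designer gains by verifying identities is the freedom to set quotas on a forest. On every other graph, an onto GSP mechanism must leave some agent with power bounded away from zero.

Our theorems identify the two classes of graphs with each other. They do not describe the common class in the purely graph-theoretic terms sought by the conjectures of [12].

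Two further questions remain. Everything up to Lemma 20 needs only seven agents, and the bound $2|V|$ enters only in the verification of (V2) and (V3). We do not know whether an absolute constant can replace $n_0$. Also, Lemma 11 holds in every finite metric space, but Section 4.3 relies on unit edge lengths, so the equivalence is open for weighted graphs.
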